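\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,bm,mathtools}
\usepackage{tgpagella}
\usepackage[T1]{fontenc}
\usepackage{tcolorbox}
\usepackage{cite}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bW}{\bm{W}}
\newcommand{\tW}{\widetilde{\bm{W}}}
\newcommand{\bM}{\bm{M}}
\newcommand{\bP}{\bm{P}}
\newcommand{\bQ}{\bm{Q}}
\newcommand{\bD}{\bm{D}}
\newcommand{\bE}{\bm{E}}
\newcommand{\bI}{\bm{I}}
\newcommand{\bU}{\bm{U}}
\newcommand{\bV}{\bm{V}}
\newcommand{\bLam}{\bm{\Lambda}}
\newcommand{\bTheta}{\bm{\Theta}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\be}{\bm{e}}
\newcommand{\sfF}{\mathsf{F}}
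\newcommand{\cvec}{c_{\mathrm{vec}}}
\newcommand{\cval}{c_{\mathrm{val}}}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of the Recovery Guarantee for Compressed Deep Linear Networks through Rigidity of Alignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A deep linear network that fits a low-rank matrix can be compressed by narrowing its hidden layers and initializing it spectrally. Kwon, Zhang, Song, Balzano and Qu showed that, under an incremental learning assumption with exact alignment of singular vectors, the compressed network has no larger recovery error than the wide network at any time of gradient flow. In this work, we give a short proof of their theorem under the same hypotheses. Gradient flow is analytic in time, so a network that is exactly aligned late in training was aligned from the start. The two networks therefore solve the same scalar equations, and the squared error of the compressed network is a partial sum of that of the wide one. This also gives the gap between the two in closed form. Finally, an explicit example shows that the theorem becomes false if exact alignment is relaxed to any positive tolerance.
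\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

Deep linear networks (DLNs) are effective models for low-rank matrix recovery, since depth biases gradient methods towards low-rank solutions~\cite{arora2019}. They are also expensive: fitting a $d\times d$ matrix with $L$ layers takes $Ld^2$ parameters, however small its rank. This has led to methods that train a narrow network in place of the wide one~\cite{yaras2023,kwon2024,yaras2024}.

The method of Kwon et al.~\cite{kwon2024} reduces the hidden width to an upper bound $\hat r$ on the rank and initializes the outer layers with singular vectors computed from the data. Their main result~\cite[Theorem~2]{kwon2024} concerns gradient flow for deep matrix factorization. It states that if learning is incremental, with each singular vector exactly aligned to the target once it has been fitted, then compression never increases the recovery error.

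Their proof treats training as a race between the two networks. It passes to singular values by von Neumann's trace inequality and applies the singular value dynamics of Arora et al.~\cite{arora2019}, which rest on balancedness and the analytic singular value decomposition (SVD). It then orders the fitting times of the two networks by induction, using a comparison theorem for differential equations. Along the way, singular values that await their turn are taken to stay exactly at their initial value.

In this work, we replace all of these steps with one observation:
\begin{tcolorbox}
\begin{center}
\emph{Exact alignment at late times forces exact alignment at initialization, so the wide DLN consists of the modes of the compressed DLN and $d-\hat r$ further modes that only add error.}
\end{center}
\end{tcolorbox}

Our contributions are the following.
\begin{itemize}
    \item \textbf{A Short Proof at Full Strength.} We prove the theorem for every depth, target, width $\hat r$ and initialization scale. The proof is one substitution into the gradient flow equation and one use of the identity theorem for analytic functions. It imports no result on linear networks.
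    \item \textbf{An Exact Formula for the Gap.} The argument computes the difference of the squared errors, which turns out not to depend on the target.
    \item \textbf{The Role of Exact Alignment.} We identify the initializations that the theorem covers, and show that its conclusion can fail when alignment holds only up to an arbitrarily small tolerance.
\end{itemize}

\paragraph{Notation and Organization.} Bold letters are vectors and matrices, $[L]=\{1,\dots,L\}$, and $\|\cdot\|_{\sfF}$ is the Frobenius norm. For a sequence of matrices we write $\bW_{j:i}=\bW_j\cdots\bW_i$, with empty products equal to the identity. Section~\ref{sec:setup} defines the two networks, Section~\ref{sec:theory} presents the theorem, and Section~\ref{sec:example} gives the example. Related work is discussed in Section~\ref{sec:conclusion}, and complete proofs are in Appendix~\ref{sec:proofs}.

\section{Wide and Compressed Deep Linear Networks}\label{sec:setup}

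We recall the setting of~\cite{kwon2024}, beginning with the wide network (Section~\ref{sec:wide}) and then turning to its compression (Section~\ref{sec:comp}).

\subsection{The Problem Setup}\label{sec:wide}

Fix a depth $L\ge2$, a scale $\epsilon>0$, and a target $\bM^*\in\R^{d\times d}$ of rank $r$. Let $\bM^*=\bU^*\diag(\sigma_1^*,\dots,\sigma_d^*)\bV^{*\top}$ be a full SVD, so that $\sigma_i^*=0$ for $i>r$, and let $\bu_i^*,\bv_i^*$ be the columns of $\bU^*,\bV^*$. A DLN with weights $\bTheta=(\bW_l)_{l=1}^L$ is trained on the loss $\ell(\bTheta)=\frac12\|\bW_{L:1}-\bM^*\|_{\sfF}^2$ by the gradient flow $\dot{\bTheta}=-\nabla\ell(\bTheta)$, that is,
\begin{equation}\label{eq:flow}
    \dot{\bW}_l=\bW_{L:l+1}^{\top}\,(\bM^*-\bW_{L:1})\,\bW_{l-1:1}^{\top},\qquad l\in[L].
\end{equation}
The \emph{wide} DLN has $d\times d$ layers and starts from\footnote{Equation~(3) of~\cite{kwon2024} prints the Gram matrix of a layer as $\epsilon\bI$. The accompanying text and the proofs there use orthogonal matrices multiplied by $\epsilon$, and we follow them.}
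\begin{equation}\label{eq:init_wide}
    \bW_l(0)=\epsilon\,\bQ_l,\qquad \bQ_1,\dots,\bQ_L\ \text{orthogonal}.
\end{equation}

\paragraph{Standard Facts.} We use two textbook results. First, an initial value problem with polynomial right-hand side has a unique solution, which is real-analytic in $t$ and can be continued as long as it stays bounded~\cite[Chapters~2 and~4]{teschl2012}. Second, a real-analytic function on an interval that vanishes on a nonempty open subinterval vanishes identically (the identity theorem). Solutions of Equation~(\ref{eq:flow}) exist for all $t\ge0$, because
\[
    \|\bTheta(t)-\bTheta(0)\|^2\le t\int_0^t\|\dot{\bTheta}(\tau)\|^2\,d\tau\le t\,\ell(\bTheta(0)).
\]

\subsection{Compression by Spectral Initialization}\label{sec:comp}

Let $r\le\hat r\le d$, and let $\bU^*_{\hat r},\bV^*_{\hat r}$ consist of the first $\hat r$ columns of $\bU^*,\bV^*$. The \emph{compressed} DLN $(\tW_l)_{l=1}^L$ has hidden width $\hat r$ and follows Equation~(\ref{eq:flow}) from
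\begin{equation}\label{eq:init_comp}
    \tW_1(0)=\epsilon\,\bV^{*\top}_{\hat r},\qquad
    \tW_l(0)=\epsilon\,\bI_{\hat r}\quad(1<l<L),\qquad
    \tW_L(0)=\epsilon\,\bU^*_{\hat r}.
\end{equation}

\section{Theoretical Analysis}\label{sec:theory}

In this section, we first solve the flow for any network that starts aligned with the target. We then explain why, under the assumption of~\cite{kwon2024}, both networks are of this kind.

\subsection{The Dynamics of Aligned Networks}

For $m\in\R$, let $\lambda_m(t)$ be the solution of
\begin{equation}\label{eq:scalar}
    \dot\lambda_m=\lambda_m^{L-1}\,(m-\lambda_m^L),\qquad\lambda_m(0)=\epsilon.
\end{equation}
Since $0$ is an equilibrium and the right-hand side is negative for large $\lambda_m$, this solution exists and is positive for all $t\ge0$. For $m=0$, separating variables gives
\begin{equation}\label{eq:lambda0}
    \lambda_0(t)=\big(\epsilon^{2-2L}+(2L-2)\,t\big)^{-1/(2L-2)}.
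\end{equation}

\begin{lemma}\label{lem:aligned}
Let $\bP_0,\dots,\bP_L$ be matrices with $k$ orthonormal columns each, and suppose that $\bM^*=\bP_L\diag(m_1,\dots,m_k)\bP_0^\top$ with $m_1,\dots,m_k\in\R$. Then the solution of Equation~(\ref{eq:flow}) with $\bW_l(0)=\epsilon\,\bP_l\bP_{l-1}^\top$ is
\[
    \bW_l(t)=\bP_l\,\bLam(t)\,\bP_{l-1}^\top,\qquad \bLam(t)=\diag\big(\lambda_{m_1}(t),\dots,\lambda_{m_k}(t)\big).
\]
In particular,
\begin{equation}\label{eq:error}
    \bW_{L:1}(t)=\bP_L\,\bLam(t)^L\,\bP_0^\top
    \qquad\text{and}\qquad
    \|\bW_{L:1}(t)-\bM^*\|_{\sfF}^2=\sum_{i=1}^k\big(\lambda_{m_i}(t)^L-m_i\big)^2 .
\end{equation}
\end{lemma}

\paragraph{Remarks.} These are the decoupled solutions of Saxe et al.~\cite{saxe2014}, and Theorem~1 of~\cite{kwon2024} is their discrete-time counterpart for the compressed network. We include the short verification in Appendix~\ref{sec:proof_lemma}. Note that the $m_i$ may be negative.

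\subsection{The Rigidity of Incremental Learning}

Let $\sigma_i(t)\ge0$ be the $i$-th singular value of the wide product $\bW_{L:1}(t)$, with unit singular vectors $\bu_i(t)$ and $\bv_i(t)$. The hypothesis of Kwon et al.\ is the following.

\begin{assumption}[{\cite[Assumption~1]{kwon2024}}]\label{ass:inc}
There are tolerances $\cval,\cvec\in[0,1]$ and times $t_1\le\dots\le t_r$ in $\R$ such that, for each $i\in[r]$ and every $t>t_i$,
\[
    (\sigma_i(t)-\sigma_i^*)^2\le\cval,\qquad
    \langle\bu_i(t),\bu_i^*\rangle\ge1-\cvec,\qquad
    \langle\bv_i(t),\bv_i^*\rangle\ge1-\cvec,
\]
while $\lim_{\epsilon\to0}\sigma_i(t)=0$ for every $t<t_i$.
\end{assumption}

We can now state their main theorem, with the value of the gap added.

\begin{theorem}\label{thm:main}
Let $\bM^*\in\R^{d\times d}$ have rank $r$ and let $r\le\hat r\le d$. Train the wide and compressed DLNs by gradient flow from Equations~(\ref{eq:init_wide}) and~(\ref{eq:init_comp}). If Assumption~\ref{ass:inc} holds with $\cvec=0$, then for all $t\ge0$,
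\begin{equation}\label{eq:main}
    \|\bW_{L:1}(t)-\bM^*\|_{\sfF}^2-\|\tW_{L:1}(t)-\bM^*\|_{\sfF}^2
    =\frac{d-\hat r}{\big(\epsilon^{2-2L}+(2L-2)\,t\big)^{L/(L-1)}}\;\ge\;0.
\end{equation}
\end{theorem}

\paragraph{Remarks.} The inequality in Equation~(\ref{eq:main}) is~\cite[Theorem~2]{kwon2024}. Our proof, in Appendix~\ref{sec:proof_main}, uses analyticity to carry the alignment back to $t=0$, where it reads
\begin{equation}\label{eq:aligned_init}
    \bQ_{L:1}\bv_i^*=\bu_i^*\qquad\text{for all }i\in[r].
\end{equation}
Lemma~\ref{lem:aligned} then applies to both networks, with $k=d$ and with $k=\hat r$. The proof does not use $\cval$, the order of the times $t_i$, or the limit $\epsilon\to0$, and it allows repeated singular values.

The argument also shows how restrictive the hypothesis $\cvec=0$ is. It implies Equation~(\ref{eq:aligned_init}); conversely, by Lemma~\ref{lem:aligned}, a network satisfying Equation~(\ref{eq:aligned_init}) is exactly aligned at all times. Such initializations exist for every target, but they have probability zero if the $\bQ_l$ are drawn independently and uniformly, $d\ge2$ and $r\ge1$. This restriction is part of the original theorem, whose proof likewise uses exact alignment at finite times. It is compatible with the tiny alignment errors measured in~\cite{kwon2024}, since an error can decay rapidly without ever being zero.

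\section{An Exactly Solvable Example}\label{sec:example}

One may ask whether a different proof could get by with a small positive $\cvec$. In this section, we show that none can, because the resulting statement is false. The example plays no part in the proof of Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:example}
Let $L=d=\hat r=2$, $\bM^*=\diag(1,0)$ and $\epsilon>0$. For any $a,b>0$ with $a^2+b^2=1$, initialize the wide DLN with
\[
    \bQ_1=\begin{bmatrix}a&b\\-b&a\end{bmatrix},\qquad
    \bQ_2=\begin{bmatrix}a&b\\b&-a\end{bmatrix}.
\]
Then Assumption~\ref{ass:inc} holds for every choice of $\cval,\cvec\in(0,1]$, and yet for all sufficiently large $t$,
\[
    \|\bW_{2:1}(t)-\bM^*\|_{\sfF}<\|\tW_{2:1}(t)-\bM^*\|_{\sfF}.
\]
\end{proposition}

\paragraph{Remarks.} Both the scale $\epsilon$ and the initial misalignment $b$ can be arbitrarily small. The case $\hat r=d$ is explicitly within the scope of the theorem~\cite[Appendix~A.3]{kwon2024}. A variant with $\hat r<d$ is given after the proof in Appendix~\ref{sec:proof_example}.

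\section{Conclusion}\label{sec:conclusion}

In this work, we proved the recovery guarantee of Kwon et al.\ by showing that, under its hypothesis, the wide and compressed networks fit every mode of the target at exactly the same speed. The gap between them comes entirely from the $d-\hat r$ surplus modes of the wide network. The faster fitting that is observed in experiments must therefore be explained outside this hypothesis, and Proposition~\ref{prop:example} shows that a guarantee for general orthogonal initializations would need further restrictions. We close by describing the work on which our argument draws.

\paragraph{Aligned Dynamics in Deep Linear Networks.} The reduction of an aligned network to scalar equations is due to Saxe et al.~\cite{saxe2014}. Radhakrishnan et al.~\cite{radha2020} characterize the data for which alignment can be an invariant of training, and Ghosh et al.~\cite{ghosh2025} use aligned configurations to study large step sizes. Our treatment of signs reflects the known fact that a mode initialized with the wrong sign is never learned~\cite{braun2022,domine2025}. Arora et al.~\cite{arora2019} use the analyticity of $\bW_{L:1}(t)$ to construct an analytic SVD. The step we add is to apply analyticity to the hypothesis of~\cite{kwon2024} itself. We are not aware of an earlier proof of that theorem other than the original one.

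\paragraph{Compression through Invariant Subspaces.} Yaras et al.~\cite{yaras2023,yaras2024} show that, from any scaled orthogonal initialization with $d>2r$, each layer has $d-2r$ singular values that follow one scalar recursion, independent of the target. Equation~(\ref{eq:lambda0}) solves the continuous-time form of this recursion. Under exact alignment, it describes all $d-r$ trailing singular values.

\paragraph{Exact Solutions for Two Layers.} Balanced two-layer networks can be solved without alignment through a matrix Riccati equation, as shown by Fukumizu~\cite{fukumizu1998} and developed in~\cite{braun2022,domine2025}. Martin et al.~\cite{martin2026} use the equivalent Oja flow to study how alignment emerges in high dimension. The trajectory in Proposition~\ref{prop:example} is a special case of these solutions, which we verify directly.

\clearpage
\appendix

\section{Proofs of the Results}\label{sec:proofs}

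\subsection{Deferred Proof for Aligned Networks}\label{sec:proof_lemma}

\begin{proof}[Proof of Lemma~\ref{lem:aligned}]
Put $\bD=\diag(m_1,\dots,m_k)$. The matrices $\bW_l=\bP_l\bLam\bP_{l-1}^\top$ have the required initial values, and their products telescope because $\bP_l^\top\bP_l=\bI_k$. Thus $\bM^*-\bW_{L:1}=\bP_L(\bD-\bLam^L)\bP_0^\top$, and by Equation~(\ref{eq:scalar}) the right-hand side of Equation~(\ref{eq:flow}) is
\[
    \bP_l\,\bLam^{L-l}(\bD-\bLam^L)\bLam^{l-1}\,\bP_{l-1}^\top
    =\bP_l\,\dot{\bLam}\,\bP_{l-1}^\top=\dot{\bW}_l .
\]
By uniqueness, this is the solution. Its error is $\|\bP_L(\bD-\bLam^L)\bP_0^\top\|_{\sfF}=\|\bD-\bLam^L\|_{\sfF}$.
\end{proof}

\subsection{Deferred Proof for the Recovery Guarantee}\label{sec:proof_main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We show that Lemma~\ref{lem:aligned} applies to both networks.

\paragraph{Alignment at Initialization.} Fix $i\in[r]$. Unit vectors with inner product $1$ are equal, so $\cvec=0$ gives $\bu_i(t)=\bu_i^*$ and $\bv_i(t)=\bv_i^*$ for $t>t_i$. Hence
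\begin{equation}\label{eq:late}
    \bW_{L:1}(t)\,\bv_i^*=\sigma_i(t)\,\bu_i^*\qquad\text{for all }t>t_i .
\end{equation}
The analytic function $t\mapsto(\bI_d-\bu_i^*\bu_i^{*\top})\bW_{L:1}(t)\bv_i^*$ thus vanishes for large $t$, and so it vanishes at $t=0$. Since $\bW_{L:1}(0)=\epsilon^L\bQ_{L:1}$ with $\bQ_{L:1}$ orthogonal, we obtain $\bQ_{L:1}\bv_i^*=s_i\bu_i^*$ for a sign $s_i\in\{\pm1\}$.

\paragraph{The Wide Network.} Take $k=d$ and $\bP_l=\bQ_{l:1}\bV^*$ for $0\le l\le L$, so that $\bP_0=\bV^*$ and $\bP_l\bP_{l-1}^\top=\bQ_l$. For $i\le r$, the $i$-th column of $\bP_L$ is $s_i\bu_i^*$. Lemma~\ref{lem:aligned} therefore applies with $m_i=s_i\sigma_i^*$ for $i\le r$ and $m_i=0$ for $i>r$, and it gives
\[
    \bW_{L:1}(t)\,\bv_i^*=s_i\,\lambda_{m_i}(t)^L\,\bu_i^*,\qquad i\in[r].
\]
As $\lambda_{m_i}(t)>0$ and $\sigma_i(t)\ge0$, Equation~(\ref{eq:late}) forces $s_i=1$. Thus $m_i=\sigma_i^*$ for all $i\in[d]$.

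\paragraph{The Compressed Network.} Lemma~\ref{lem:aligned} applies with $k=\hat r$, $\bP_0=\bV^*_{\hat r}$, $\bP_L=\bU^*_{\hat r}$, $\bP_l=\bI_{\hat r}$ for $0<l<L$, and again $m_i=\sigma_i^*$. Subtracting the two sums in Equation~(\ref{eq:error}), and using $\sigma_i^*=0$ for $i>\hat r$, we get
\[
    \|\bW_{L:1}(t)-\bM^*\|_{\sfF}^2-\|\tW_{L:1}(t)-\bM^*\|_{\sfF}^2
    =\sum_{i=\hat r+1}^d\big(\lambda_{\sigma_i^*}(t)^L-\sigma_i^*\big)^2
    =(d-\hat r)\,\lambda_0(t)^{2L}.
\]
By Equation~(\ref{eq:lambda0}), this is Equation~(\ref{eq:main}).
\end{proof}

\subsection{Deferred Proof for the Example}\label{sec:proof_example}

\begin{proof}[Proof of Proposition~\ref{prop:example}]
We solve the flow and then let $t\to\infty$.

\paragraph{The Trajectory.} Define
\[
    \bx(t)=\frac{(a e^{t},\ b)^\top}{\sqrt{\epsilon^{-2}+a^2(e^{2t}-1)+2b^2t}},\qquad
    \by(t)=\frac{(-b e^{-t},\ a)^\top}{\sqrt{\epsilon^{-2}+b^2(1-e^{-2t})+2a^2t}}.
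\]
These vectors are orthogonal. With $\bE=\bM^*-\bx\bx^\top+\by\by^\top$, differentiation gives
\[
    \dot{\bx}=\bM^*\bx-\|\bx\|^2\bx=\bE\bx,\qquad
    \dot{\by}=-\bM^*\by-\|\by\|^2\by=-\bE\by .
\]
Set $\bW_1=[\,\bx,\ \by\,]^\top$ and $\bW_2=[\,\bx,\ -\by\,]$. Then $\bW_l(0)=\epsilon\bQ_l$ and $\bW_{2:1}=\bx\bx^\top-\by\by^\top=\bM^*-\bE$. The last display says that $\dot{\bW}_1=\bW_2^\top\bE$ and $\dot{\bW}_2=\bE\bW_1^\top$, which is Equation~(\ref{eq:flow}).

\paragraph{The Assumption.} Let $\be_1=(1,0)^\top$ and $\kappa=(\epsilon^{-2}+b^2)/a^2>\epsilon^{-2}$. As $t\to\infty$,
\[
    \bx(t)=\be_1+O(e^{-t}),\qquad \|\by(t)\|^2=\frac1{2t+\kappa}+O(e^{-2t}).
\]
So for large $t$ we have $\sigma_1(t)=\|\bx\|^2\to1$, and we may take $\bu_1(t)=\bv_1(t)=\bx/\|\bx\|\to\be_1$. Also, $\bW_{2:1}(t)\to\bm0$ as $\epsilon\to0$ for each fixed $t$. Hence Assumption~\ref{ass:inc} holds with any positive tolerances.

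\paragraph{The Errors.} By the triangle inequality for the wide network and Lemma~\ref{lem:aligned} for the compressed one,
\[
    \|\bW_{2:1}(t)-\bM^*\|_{\sfF}=\frac1{2t+\kappa}+O(e^{-t}),\qquad
    \|\tW_{2:1}(t)-\bM^*\|_{\sfF}\ge\lambda_0(t)^2=\frac1{2t+\epsilon^{-2}}.
\]
The second fraction exceeds the first by $(\kappa-\epsilon^{-2}+o(1))/(4t^2)$, which dominates $O(e^{-t})$.
\end{proof}

\paragraph{Remarks.} For an example with $\hat r<d$, place two copies of this target and wide network in diagonal blocks, so that $d=4$ and $r=2$, and take $\hat r=3$. The blocks evolve independently, and Assumption~\ref{ass:inc} holds as before, with singular vectors chosen blockwise. Put $t=1/\epsilon$ and let $\epsilon\to0$. The formulas for $\bx$ and $\by$ give $\bx=\be_1+O(e^{-1/\epsilon})$ and $\|\by\|^2=(a^2+o(1))\epsilon^2$, so the wide network has squared error $(2a^4+o(1))\epsilon^4$. The compressed network has squared error at least $\lambda_0(t)^4=(1+o(1))\epsilon^4$. The comparison therefore fails for small $\epsilon$ whenever $2a^4<1$.

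\end{document}
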